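# The Largest Speedup of $(r,\theta)$ Swaps over the Bouncy Particle Sampler on Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terenin and Thorngren constructed a piecewise deterministic Markov process whose transition function exchanges the particle's speed with its angle of incidence, and observed a slight gain over the bouncy particle sampler. We determine how large this gain can be. We compare $L^2$ relaxation times, giving each sampler its best constant refreshment rate, on smooth log-concave targets in dimension $p$ whose support may be a proper convex set. Known bounds limit the gain of any transition function to order $\sqrt p$. We prove that the exact swap attains this limit, on an ill-conditioned product of Gaussian and nearly uniform Beta distributions. The proof starts from the observation that the swap obeys Snell's law of refraction. This law also gives the swap the same worst-case relaxation time as the bouncy particle sampler, and shows that on the standard Gaussian it gains at most a constant factor.

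**Keywords:** Bouncy Particle Sampler, Continuous-time MCMC, Hypocoercivity, Piecewise Deterministic Markov Process, Relaxation Time

## 1. Introduction

Bayesian computation relies on Markov processes that leave a posterior distribution invariant. Invariance leaves much freedom in how such a process is built, and it is useful to know which choices can change the order of its cost.

Samplers based on *piecewise deterministic Markov processes* (PDMPs) [1,2] isolate one such choice. In the *bouncy particle sampler* (BPS) [3,4], a particle travels in straight lines and is reflected off the contours of the target at random times. The reflection can be replaced by another transition function without changing the invariant distribution or the mean number of switches per unit time.

Terenin and Thorngren [5] found a nonlinear replacement, the $(r,\theta)$ *swap*, which changes the particle's speed. They reported a small improvement on a standard Gaussian, attributed it to easier motion across contours, and left open whether much larger improvements exist.

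We answer this question for the class $\mathcal C_p$ of smooth log-concave targets defined in Section 2, which allows bounded coordinates. Write $T_F$ for the $L^2$ relaxation time obtained with transition function $F$ and the best constant refreshment rate. For universal constants $c,C>0$ and all $p\ge3$, we prove

$$
c\sqrt p\;\le\;\sup_{\pi\in\mathcal C_p}\frac{T_{\rm BPS}}{T_{\rm swap}}\;\le\;\sup_{\pi\in\mathcal C_p}\,\sup_F\frac{T_{\rm BPS}}{T_F}\;\le\;C\sqrt p . \tag{1}
$$

The last inequality is essentially known [6,7]. The first is our main result. It says that the swap already achieves the largest speedup available to any transition function, including those tailored to the target. More precisely, we give ill-conditioned product targets with $k\le p/2$ nearly uniform coordinates on which the speedup has order exactly $\sqrt k$. All results concern the exact swap, rather than the large-$p$ approximation used in the experiments of [5].

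Section 2 gives background. Section 3 derives the refraction law and the general bounds. Section 4 treats Gaussian targets on which the gain is bounded, and Section 5 treats targets on which it is maximal. Section 6 discusses the results.

## 2. Piecewise Deterministic Markov Processes

A PDMP [1] is specified by its motion between jumps, the rate of its jumps, and the rule applied at a jump. Our processes have a position $x$ and a velocity $v$ in $\mathbb R^p$, with $p\ge3$. Their invariant law is $\mu=\pi\otimes\nu$, where $\nu$ is standard Gaussian.

Unless indicated otherwise, norms and inner products are those of complex $L^2(\mu)$. The operator $\Pi$ averages over $v$. Constants $c,C>0$, and those implied by $\asymp$ and $O(\cdot)$, are universal. The *relaxation time* of a semigroup $P_t$ is

$$
T=\inf\{t:\|P_tf\|\le e^{-1}\|f\|\text{ for all }f\text{ of mean zero}\}.
$$

Let $\mathcal C_p$ consist of the probability densities $\pi\propto e^{-U}$ on open convex sets $\Omega\subseteq\mathbb R^p$, where $U$ is smooth and convex and tends to infinity at $\partial\Omega$. Let $A=-\Delta+\nabla U\cdot\nabla$ be the self-adjoint operator associated with the form $\|\nabla\phi\|^2$ on $H^1(\pi)$. It has a spectral gap $m>0$ [8].

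Explicit convergence rates for the BPS come from hypocoercivity [6,9]. Under mild regularity conditions, Lu and Wang [6] proved $T_{\rm BPS}\le C\sqrt{p/m}$ for convex $U$. Lu and Luo [10] reach a corresponding time scale, up to logarithms, from a cold start on smooth strongly log-concave targets. Eberle and Lörler [7] showed that no lift of the overdamped Langevin diffusion relaxes faster than order $1/\sqrt m$.

Comparisons between transition rules have mainly used scaling limits. Bierkens, Kamatani and Roberts [11] found that the BPS moves diffusively in the radial direction of a standard Gaussian. On that target, Shiba and Kamatani [12] proved that the randomized transitions of forward event-chain Monte Carlo [13] beat the optimally tuned BPS by a constant factor. Larger differences are known in the transient phase, far from the mode [14]. We know of no earlier proof that a change of transition function improves the optimally tuned relaxation time of the BPS by a power of $p$, and of no earlier convergence rate for the swap.

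We use two analytic results. The first is Wei's theorem [15, Theorem 1.3], which implies that a strongly continuous contraction semigroup on a Hilbert space, with generator $H$, satisfies

$$
\|e^{tH}\|\le e^{2-t\Psi},\qquad \Psi=\inf\{\|(H-i\omega)f\|:\ f\in\operatorname{Dom}H,\ \|f\|=1,\ \omega\in\mathbb R\}. \tag{2}
$$

The second is Bochner's inequality. For $\pi\in\mathcal C_p$ and $\phi\in\operatorname{Dom}A$, with the Frobenius norm on matrices,

$$
\|\nabla^2\phi\|^2+\langle\nabla^2U\,\nabla\phi,\nabla\phi\rangle\le\|A\phi\|^2. \tag{3}
$$

For the Neumann problem on a sublevel set of $U$, this follows from the weighted Reilly formula [16], whose boundary term is nonnegative by convexity. Solving the resolvent equation on sublevel sets that exhaust $\Omega$ then gives (3).

## 3. Piecewise Linear Markov Processes

We work with the class introduced in [5], together with the velocity refreshment used in its experiments. Put $n=\nabla U/|\nabla U|$, choosing any unit vector where $\nabla U=0$, and write $t_\pm=\max\{\pm t,0\}$.

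**Definition 1.** A *transition function* is a measurable map $(x,v)\mapsto F_x(v)$ such that $F_x$ carries the measure $(v\cdot n)_+\nu(dv)$ to $(v\cdot n)_-\nu(dv)$. The associated *piecewise linear Markov process* evolves as follows.

1. Between jumps, $\dot x=v$ and $\dot v=0$.
2. At rate $\lambda=(v\cdot\nabla U)_+$, the velocity switches to $F_x(v)$.
3. At a constant rate $\gamma\ge0$, the velocity is redrawn from $\nu$.

We write $T_F$ for the infimum over $\gamma$ of its relaxation time.

The condition on $F$ is the Fokker–Planck equation of [5], written without a Jacobian, and it makes $\mu$ invariant. The particle never reaches $\partial\Omega$, because the integrated switching rate dominates the increase of $U$. The mean switching rate $\int\lambda\,d\mu$ is finite and does not depend on $F$. Ratios of relaxation times are therefore also ratios of expected numbers of switches at stationarity.

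The generator is

$$
Lg=L^\circ g+\gamma(\Pi g-g),\qquad L^\circ g=v\cdot\nabla_xg+\lambda\,(g\circ F-g).
$$

By Dynkin's formula, $g\in L^2(\mu)$ lies in its domain if $g$ is absolutely continuous along almost every line and both terms of $L^\circ g$ are square integrable.

What can prevent such a process from relaxing quickly? One obstruction is a conserved quantity that is nearly a function of position, since refreshment barely changes it.

**Lemma 2.** *For every transition function and every $f\in\operatorname{Dom}L^*$,*

$$
\gamma\|f-\Pi f\|^2+\tfrac12\int\lambda\,|f\circ F-f|^2\,d\mu\le-\operatorname{Re}\langle L^*f,f\rangle. \tag{4}
$$

*Moreover, for every real nonconstant $J\in\operatorname{Dom}L^\circ$, with standard deviation $\operatorname{sd}(J)$,*

$$
T_F\ge\frac1{2\sqrt m},\qquad T_F\ge\frac{\operatorname{sd}(J)}{4\sqrt m\,\|J-\Pi J\|+2\|L^\circ J\|}. \tag{5}
$$

*Proof.* Let $Z_t$ be the stationary process. The right side of (4) is the limit of $(2t)^{-1}\mathbb E|f(Z_t)-f(Z_0)|^2$ as $t\to0$. Keep only the paths with exactly one jump in $[0,t]$. Continuity of translations in $L^2_{\rm loc}$ and Fatou's lemma give (4).

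Fix $\gamma$ with finite relaxation time $T$. Let $g$ be real and centered, with $Lg=g_1+g_2$ and $\Pi g_1=0$. We have

$$
\tfrac12\|g\|^2\le\langle g-P_T^*g,g\rangle=-\int_0^T\langle P_t^*g,Lg\rangle\,dt .
$$

By (4) and density, $\gamma\int_0^\infty\|(1-\Pi)P_t^*g\|^2dt\le\|g\|^2$. Hence

$$
\tfrac12\|g\|\le\min\{T,\sqrt{T/\gamma}\}\,\|g_1\|+T\|g_2\| .
$$

First take $g=\phi(x)$ and $g_1=v\cdot\nabla\phi$, and let $\|\nabla\phi\|^2/\|\phi\|^2$ tend to $m$. This gives $T\ge1/(2\sqrt m)$ and $\gamma\le4mT$. Next take $g=J-\mathbb EJ$, $g_1=\gamma(\Pi J-J)$ and $g_2=L^\circ J$. Since $\sqrt{\gamma T}\le2\sqrt m\,T$, the second bound follows. ∎

We now recall the swap. Write an uphill velocity as $v=r(\cos\theta\,n+\sin\theta\,n^\perp)$, where $n^\perp$ is a unit vector orthogonal to $n$. The differential equation and boundary conditions of [5] integrate to

$$
\sin\theta'=s(r),\qquad s(r)=\mathbb P(\chi_{p+1}\le r)^{1/(p-1)} .
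$$

The swap is thus

$$
F_x(v)=r'(-\cos\theta'\,n+\sin\theta'\,n^\perp),\qquad \sin\theta'=s(r),\quad s(r')=\sin\theta. \tag{6}
$$

Under the normalized measure $(v\cdot n)_+\nu$, the variables $s(r)^{p-1}$ and $\sin^{p-1}\theta$ are independent and uniform, which confirms that (6) is a transition function. We extend it to downhill velocities by replacing $n$ with $-n$. It is then an involution preserving $|v\cdot n|\nu$.

The reflection conserves the tangential velocity, and the swap does not. Does it conserve anything in its place? Define

$$
q=\sqrt p\,s(r)\,\frac vr,\qquad a=\sqrt p\,\frac{|v\cdot n|}r,\qquad b=\sqrt{p\,(1-s(r)^2)},\qquad \kappa=\frac{\mathbb E_\nu[r\,s(r)]}{\sqrt p}.
$$

We call $q$ the *momentum* and abbreviate $s(r)$ to $s$. Note that $|q|^2+b^2=p$, that $|q\cdot n|=sa$, and that $\kappa=\mathbb E_\nu[(v\cdot n)(q\cdot n)]$.

**Lemma 3 (Snell's law).** *The swap changes $q$ by a multiple of $n$, and it exchanges $a$ with $b$. Under $\nu$, both $a$ and $b$ are sub-Gaussian uniformly in $p$. Each of $r/\sqrt p-1$, $s-1$ and $\kappa-1$ is $O(p^{-1/2})$ in $L^4(\nu)$, and $\kappa\ge c$.*

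*Proof.* By (6),

$$
s(r)\sin\theta=s(r')\sin\theta' .
$$

This is the law of refraction with index $s$, and it says that the tangential part of $q$ is unchanged. Equation (6) also gives $a'=b$ and $b'=a$.

Under the normalized measure $r\nu$, the variable $s^{p-1}$ is uniform. The event $b>t$ therefore has probability $(1-t^2/p)_+^{(p-1)/2}\le e^{-t^2/4}$ under that measure. By Cauchy–Schwarz,

$$
\nu(b>t)\le(\mathbb E r\;\mathbb E r^{-1})^{1/2}e^{-t^2/8}\le Ce^{-t^2/8}.
$$

The claims about $a$ and $r$ are standard. The others follow from $0\le1-s\le b^2/p$ and the positivity of $\kappa$ in each dimension. ∎

For the BPS we define $q$ and $\kappa$ using $s\equiv1$, so that $q$ again changes by a multiple of $n$. For either sampler, put

$$
\psi=\kappa^{-1}(v\cdot n)_+\big(|q\cdot n|+|q\cdot n|\circ F\big).
$$

Definition 1 and Lemma 3 give

$$
\Pi\psi=1,\qquad \Pi\psi^2\le C. \tag{7}
$$

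Hypocoercive estimates usually test against $v\cdot\nabla\phi$ [6,9,17]. Snell's law allows us to use $q\cdot\nabla\phi$ in the same way. Fix $M\ge1$ and take $\gamma=M\sqrt m$. For $\omega\in\mathbb R$ and $f\in\operatorname{Dom}L^*$ of mean zero and norm one, write

$$
\delta=\|(L^*-i\omega)f\|,\qquad \eta=\sqrt{\delta/\gamma},\qquad h=\Pi f .
$$

Applying (2) to $L^*$ on the functions of mean zero, we find that

$$
\text{if }M\eta\ge c\text{ for all }f,\omega,\quad\text{then}\quad T_F\le CM/\sqrt m. \tag{8}
$$

When verifying this condition we may assume $M\eta\le1$. Let $h_I$ denote the spectral projection of $h$, with respect to $A$, onto an interval $I$.

**Lemma 4.** *Consider the BPS or the swap, and suppose that $M\eta\le1$. Then $\|f-h\|\le\eta$ and $\|h_{[0,\omega^2]}\|\le2\eta$. If $I\subseteq(\omega^2,\infty)$, $h_I\neq0$ and $\phi=A^{-1}h_I/\|h_I\|$, then*

$$
\|h_I\|\le C\eta\,(1+\gamma\|\nabla\phi\|)+\big|\langle f,(\psi-1)\nabla U\cdot\nabla\phi\rangle\big|. \tag{9}
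$$

*Here $\gamma\|\nabla\phi\|\le M$, and the last term is at most $C\eta\|\nabla U\cdot\nabla\phi\|$.*

*Proof.* The first claim follows from (4). For $g\in\operatorname{Dom}L$,

$$
|\langle f,Lg\rangle-i\omega\langle f,g\rangle|\le\delta\|g\|. \tag{10}
$$

Take $g=h_{[0,\omega^2]}$. Then $Lg=v\cdot\nabla g$ has zero velocity average and norm at most $|\omega|\|g\|$. If $g\ne0$, then $|\omega|\ge\sqrt m$, and (10) gives $\|g\|\le\eta+\delta/\sqrt m=\eta+M\eta^2\le2\eta$.

Next take $g=\kappa^{-1}q\cdot\nabla\phi$. Since a switch changes only the normal part of $q$,

$$
Lg=-A\phi+\xi-(\psi-1)\nabla U\cdot\nabla\phi-\gamma g,\qquad \xi=\frac{rs}{\mathbb E[rs]}\;p\,\hat v^{\mathsf T}\nabla^2\phi\,\hat v-\Delta\phi,
$$

where $\hat v=v/r$. The factor $rs/\mathbb E[rs]$ has mean one and variance $O(1/p)$. It is independent of $p\,\hat v^{\mathsf T}\nabla^2\phi\,\hat v$, which has mean $\Delta\phi$ and variance at most $2|\nabla^2\phi|^2$. Using $|\Delta\phi|^2\le p|\nabla^2\phi|^2$ and (3), we obtain

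$$
\Pi\xi=0,\qquad\|\xi\|\le C,\qquad \|\nabla U\cdot\nabla\phi\|=\|A\phi+\Delta\phi\|\le1+\sqrt p. \tag{11}
$$

In particular $g\in\operatorname{Dom}L$. We also have $\Pi g=0$, $\|g\|\le C\|\nabla\phi\|$ and $\|\nabla\phi\|\le1/\max\{|\omega|,\sqrt m\}$. Substituting into (10), with $\langle f,A\phi\rangle=\|h_I\|$ and $\delta\le\gamma\eta$, gives (9). The last assertion follows from (7). ∎

**Theorem 5.** *For every $\pi\in\mathcal C_p$, both $T_{\rm swap}$ and $T_{\rm BPS}$ are at most $C\sqrt{p/m}$. Consequently $T_{\rm BPS}\le C\sqrt p\;T_F$ for every transition function $F$.*

*Proof.* Take $M=\sqrt p$ and $I=(\omega^2,\infty)$. Lemma 4 and (11) give $1=\|f\|\le3\eta+\|h_I\|\le CM\eta$. Apply (8), and then the first bound in (5). ∎

For the BPS this is the bound of [6], stated for the class $\mathcal C_p$. It proves the last inequality of (1).

## 4. Example: Independent Gaussian Target

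Conservation of tangential momentum has a cost: every rotational symmetry of the target yields a conserved angular momentum. This limits the swap on the standard Gaussian studied in [5], which is the case $\ell=1$ below.

**Proposition 6.** *Let $\pi=\mathrm N(0,\ell^2)\otimes\mathrm N(0,I_{p-1})$ with $\ell\ge1$. Then $T_{\rm swap}\asymp T_{\rm BPS}\asymp\ell\sqrt p$.*

*Proof.* Here $m=\ell^{-2}$, so Theorem 5 gives the upper bounds. Write $x=(x_0,z)$ with $z\in\mathbb R^d$ and $d=p-1$, and split $v$ and $q$ in the same way. Set

$$
J_{\rm swap}=\frac{|z\wedge q_z|^2}{p},\qquad J_{\rm BPS}=\frac{|z\wedge v_z|^2}{v_0^2+|v_z|^2}. \tag{12}
$$

Between jumps, $\dot z$ is parallel to $q_z$. At a switch, $q_z$ changes by a multiple of $z$. The BPS also conserves the denominator of $J_{\rm BPS}$. Thus $L^\circ J=0$ in both cases.

Each $J$ has the form $|z|^2Y$, where the law of $Y$ given $x$ does not depend on $x$. Hence $\operatorname{sd}(J)\ge\sqrt{2d}\,\mathbb EY$ and $\|J-\Pi J\|=\sqrt{d(d+2)}\operatorname{sd}(Y)$. Lemma 2 gives

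$$
T_F\ge\frac{c\,\ell\,\mathbb EY}{\sqrt p\,\operatorname{sd}(Y)}. \tag{13}
$$

For the BPS, $Y=B\sim\operatorname{Beta}(\frac{d-1}2,1)$. For the swap, $Y=(1-b^2/p)B$. In both cases $\mathbb EY\ge c$ and $\operatorname{sd}(Y)\le C/p$. ∎

Theorem 5 is therefore sharp for both samplers. For the BPS, this agrees with the scaling limit in [11].

## 5. Example: Independent Gaussian and Beta Target

We now replace some of the Gaussian coordinates by bounded ones. Let $1\le k\le p/2$ and $d=p-k-1$. Write $x=(x_0,z,y)\in\mathbb R\times\mathbb R^d\times(0,\varepsilon)^k$, and take $U=U_0+W$ with

$$
U_0=\frac{x_0^2}{2\ell^2}+\frac{|z|^2}2,\qquad W=-\alpha\sum_{i=1}^k\ln\big(y_i(\varepsilon-y_i)\big), \tag{14}
$$

where $\ell\ge p$, $0<\varepsilon\le p^{-4}$ and $0<\alpha\le1/k$.

Each $y_i/\varepsilon$ has the $\operatorname{Beta}(1+\alpha,1+\alpha)$ distribution, and $\pi\in\mathcal C_p$. Each bounded factor has spectral gap at least $\varepsilon^{-2}$ [18], so $m=\ell^{-2}$. We will show that, for small $\alpha$, the swap is faster than the BPS by a factor of order $\sqrt k$.

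Our test functions are built for a limiting process with $\alpha=0$. It switches according to $U_0$, and it also applies $F$, with the outward normal, whenever $y$ reaches a face of the cube. Boundary rules of this kind appear in [19]. Its invariant law $\bar\mu$ has $y$ uniform. Its generator without refreshment, $\bar L^\circ$, is given by the usual formula on functions that are unchanged by switches at the faces.

Throughout this section, $o(1)$ refers to $\alpha\to0$ with $p,k,\ell,\varepsilon$ fixed. The density $d\mu/d\bar\mu$ tends to one pointwise, and we take $\alpha$ small enough that it is at most two.

**Lemma 7.** *For the BPS or the swap, and for $g\in\operatorname{Dom}\bar L^\circ$, there are $g_\alpha\in\operatorname{Dom}L^\circ$, depending linearly on $g$, such that*

$$
\|g_\alpha-g\|+\|L^\circ g_\alpha-\bar L^\circ g\|=o(1).
$$

*Proof.* We use the resolvent argument of Trotter and Kato. Run both processes without refreshment from the same point. End the $j$th flight of each when its integrated rate reaches the same exponential variable, or, for the limiting process, when it reaches a face. For almost every start, the limiting path almost surely meets one face at a time and switches only at continuity points of $F$. We show by induction that the switching times and states converge.

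Suppose that the start of a flight converges. On a time interval that ends before the limiting flight would reach a face, $\nabla W\to0$ at every positive time and $\int(v\cdot\nabla W)_+dt\to0$. The integrated rates therefore converge. This settles the case of a limiting flight that ends in the interior.

Otherwise the limiting flight reaches a face in coordinate $i$, with an amount $E>0$ of its exponential variable unused. The approximating flight ends just before that face, after the $i$th term of $W$ has risen by at least $E-o(1)$. Its distance from the face is then at most $\varepsilon e^{-E/(2\alpha)}$. Hence $|\partial_iW|\to\infty$ while the other components of $\nabla U$ stay bounded, and $n$ tends to the normal of the face. This completes the induction.

It follows that $\|(1-L^\circ)^{-1}u-(1-\bar L^\circ)^{-1}u\|\to0$ for bounded continuous $u$. The resolvents are contractions and $\mu\le2\bar\mu$, so the same holds for all $u\in L^2(\bar\mu)$. Take $u=g-\bar L^\circ g$ and $g_\alpha=(1-L^\circ)^{-1}u$. Then $L^\circ g_\alpha-\bar L^\circ g=g_\alpha-g$, which tends to zero. ∎

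At a face, the swap leaves the momentum of the Gaussian coordinates untouched, but overwrites $b$ with the normalized speed of the coordinate that arrived. There are $k$ such coordinates, so we expect time averages of functions of $b$ to have variance of order $1/k$. We need this for the function $t-1/t$. Its singularity would cost a logarithm if a single averaging time were used, so we split it into dyadic pieces and average each over its own time.

Fix a smooth $\zeta\ge0$ supported in $(1/4,1)$ with $\sum_{j\in\mathbb Z}\zeta(2^{-j}t)=1$ for $t>0$. Let $K$ range over the powers of two in $[p^{-1},p^{1/4}]$, and set

$$
\beta_K(t)=\zeta(t/K)\,(t-1/t)-K^{-1}\zeta'(t/K),\qquad\beta=\sum_K\beta_K .
$$

Then $|\beta_K|+|t\beta_K'|\le C(K+1/K)$. The function $\beta$ equals $t-1/t$ on $[p^{-1},p^{1/4}/4]$, is bounded in absolute value by $C(t+1/t)$, and vanishes outside $[1/(4p),p^{1/4}]$.

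**Lemma 8.** *Let $p$ exceed a universal constant and let $3\le k\le p/2$. There are functions $\Gamma$ and $R$ of $(y,v)$ such that $\Gamma$ is absolutely continuous along lines, is unchanged by swaps at the faces, and satisfies*

$$
|\Gamma|\le C\varepsilon p^2,\qquad v_y\cdot\nabla_y\Gamma=\frac r{|q|}\,\big(R-\beta(b)\big).
$$

*For every fixed unit vector $\bar n$ whose $y$-components vanish,*

$$
\mathbb E_{\bar\mu}\big[(v\cdot\bar n)^2R^2\big]\le\frac Ck,\qquad \mathbb E_{\bar\mu}\big[\,|v\cdot\bar n|\,(R-\beta(b))\big]=0. \tag{15}
$$

*Proof.* Let $\Phi_t$ be the deterministic flow $\dot y=q_y$, with swaps at the faces. It is a time change of the flow $\dot y=v_y$, and so it preserves the probability measure

$$
\sigma\;\propto\;\frac r{|q|}\,\nu(dv)\,dy\;\propto\;|q|^{-2}\,dq\,dy,\qquad |q|<\sqrt p .
$$

In this proof, unmarked norms and expectations refer to $\sigma$. Under $\sigma$, the variables $y$, $\hat v$ and $s$ are independent, and $s^{p-2}$ is uniform. In particular,

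$$
\sigma(K/4\le b\le2K)\le CK^2e^{-cK^2},\qquad\|\beta_K(b)\|\le Ce^{-cK^2}. \tag{16}
$$

By Lemma 3, the momentum $q_*=(q_0,q_z)$ of the Gaussian coordinates is constant along the flow.

*Step 1: centering at the first hit.* Let $\tau$ be the first hitting time of a face, and let $i$ be the coordinate that hits. Primes denote values just after the hit. Writing $u=|q_i'|$, Lemma 3 gives

$$
b'=|q_i|/s,\qquad u=s'b,\qquad q_j'=q_j\quad(j\ne i). \tag{17}
$$

Let $\mathcal G$ be the $\sigma$-field generated by $\tau$, the hitting point, $b'$, and the momenta of the other bounded coordinates. Define the event

$$
\mathcal E=\{b'\tau\le\varepsilon,\ b'\le p^{1/8}\}\in\mathcal G .
$$

Parametrize the initial state by $\tau$, the hitting point and $q$. In these coordinates $\sigma$ has density proportional to $|q_i||q|^{-2}$, restricted to states whose starting point lies in the cube. For coordinates other than $i$, this restriction is $\mathcal G$-measurable. For coordinate $i$ it reads $|q_i|\tau\le\varepsilon$, which holds automatically on $\mathcal E$.

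The swap preserves $|q_i||q|^{-2}dq\propto|v_i|\nu(dv)$, so we may replace this measure by $u|q'|^{-2}dq'$. Now use $b'$ as a coordinate in place of $|q_*|$. We have $|q'|^2=p-b'^2$ and $|q_*|^2=N-u^2$, where $N$ is $\mathcal G$-measurable. Since $q_*\in\mathbb R^{d+1}$, the conditional density of $u$ given $\mathcal G$ is, on $\mathcal E$, proportional to

$$
\varrho(u)=u\,(N-u^2)_+^{(d-1)/2}.
$$

Consequently the variable

$$
\tilde\beta_K=-\mathbf 1_{\mathcal E}\,\frac{\frac{d}{du}\big(\zeta(u/K)\varrho(u)\big)}{\varrho(u)}
=\mathbf 1_{\mathcal E}\Big\{\beta_K(u)+\zeta(u/K)\,u\Big(\frac{d-1}{|q_*|^2}-1\Big)\Big\}
$$

satisfies $\mathbb E[\tilde\beta_K\mid\mathcal G]=0$.

*Step 2: the cost of centering.* We claim that

$$
\Delta_K:=\|\beta_K(b)-\tilde\beta_K\|\le C\big(p^{-3/4}+Ke^{-cK^2}p^{-1/2}\big). \tag{18}
$$

On $\mathcal E$ we have $0\le1-u/b=1-s'\le p^{-3/4}$, so all terms vanish unless $K/4\le b\le2K$. By (16) and the bound on $t\beta_K'$, the difference $\mathbf 1_{\mathcal E}(\beta_K(b)-\beta_K(u))$ has norm at most $Cp^{-3/4}$.

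Next, $|q_*|^2=ps^2B$, where $B\sim\operatorname{Beta}(\frac{d+1}2,\frac k2)$ is independent of $b$. Given any value $b\le2p^{1/4}$, the variable $(d-1)/|q_*|^2-1$ therefore has $L^2$ norm $O(p^{-1/2})$. The second term of $\tilde\beta_K$ thus has norm at most $CK^2e^{-cK^2}p^{-1/2}$.

It remains to bound $\mathbf 1_{\mathcal E^c}\beta_K(b)$. Since $b'\le\sqrt p\max_j|\hat v_j|$, the event $b'>p^{1/8}$ has probability at most $p^{-2}$ given $b$. Given $q$, the distances of the bounded coordinates from the faces ahead of them are independent and uniform on $(0,\varepsilon)$. The event $b'\tau>\varepsilon$ says that the distance of the first coordinate to hit exceeds $s\varepsilon$. Conditioning a coordinate to hit first makes its distance stochastically smaller, so this event has probability at most $1-s\le b^2/p$. Hence

$$
\|\mathbf 1_{\mathcal E^c}\beta_K(b)\|\le Ce^{-cK^2}(Kp^{-1/2}+p^{-1}).
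$$

This proves (18), and also shows that $\|\tilde\beta_K\|\le C$.

*Step 3: the first hit comes quickly.* The same uniform distances give $\sigma(\tau>t\mid q)\le\exp(-t|q_y|_1/\varepsilon)$, where $|\cdot|_1$ is the $\ell^1$ norm. Thus $\mathbb E[\tau^2\mid q]\le2\varepsilon^2/|q_y|_1^2$. Independence of $r$ and $\hat v$, followed by the inequality of arithmetic and geometric means, gives

$$
\mathbb E\big[(\sqrt p\,|\hat v_y|_1)^{-2}\big]\le\mathbb E_\nu\big[|v_y|_1^{-2}\big]\le k^{-2}\big(\mathbb E_\nu|v_0|^{-2/k}\big)^k\le Ck^{-2},
$$

where the last bound uses $k\ge3$. Since $s\ge1/2$ wherever $\beta_K(b)\neq0$, we obtain

$$
\|\tau\beta_K(b)\|\le Ce^{-cK^2}\varepsilon/k. \tag{19}
$$

*Step 4: time averages.* Put $t_K=\varepsilon/K$ and $S^K_t=\int_0^t\beta_K(b\circ\Phi_{t'})\,dt'$. Where $\tilde\beta_K\neq0$ we have $u<K$, so coordinate $i$ cannot hit a face again before time $t_K$. Until it does, the updates (17) at the other faces do not involve $u$, because $s$ is a function of $b$ alone.

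For $t\le t_K$, the variable $S_t^K-\beta_K(b)\min\{t,\tau\}$ therefore agrees on $\{\tilde\beta_K\ne0\}$ with a bounded $\mathcal G$-measurable variable. By Step 1, it is orthogonal to $\tilde\beta_K$. Invariance of $\sigma$ now gives

$$
\frac{d}{dt}\|S^K_t\|^2=2\,\mathbb E\big[\beta_K(b)S^K_t\big]\le2\Delta_K\|S_t^K\|+2\|\tilde\beta_K\|\,\|\tau\beta_K(b)\| .
$$

Integrate, take the supremum over $t\le t_K$, and use (19). This yields

$$
\|S^K_{t_K}\|/t_K\le2\Delta_K+Ce^{-cK^2}\sqrt{K/k}. \tag{20}
$$

Define

$$
R=\sum_K\frac{S^K_{t_K}}{t_K},\qquad\Gamma=\sum_K\frac1{t_K}\int_0^{t_K}S_t^K\,dt .
$$

There are $O(\ln p)$ dyadic values of $K$, so (18) and (20) give $\|R\|\le Ck^{-1/2}$. The bounds on $\beta_K$ give $|R|\le Cp$ and $|\Gamma|\le C\varepsilon p^2$. Along the flow, $\Gamma$ is Lipschitz with derivative $R-\beta(b)$. Since $v_y=(r/|q|)q_y$, this proves the assertions about $\Gamma$.

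The function $R$ depends only on $(y,r,v_y)$. Given these variables, $(v\cdot\bar n)^2$ has mean at most $2r^2/p$ under $\bar\mu$. On $\{r\le2\sqrt p\}$, the $(y,v)$-marginal of $(r^2/p)\bar\mu$ is at most $C\sigma$, because $\mathbb E_\nu[r/|q|]\le(p-1)/(p-2)$. The remaining region contributes at most $Cp^2e^{-cp}$. This proves the first part of (15).

The second expectation in (15) is proportional to $\mathbb E[\,|q\cdot\bar n|(R-\beta(b))]$. It vanishes because the flow preserves both $\sigma$ and $q\cdot\bar n$. ∎

We can now compare the two samplers.

**Theorem 9.** *Let $p\ge3$, $1\le k\le p/2$, $\ell\ge p$ and $0<\varepsilon\le p^{-4}$. There is $\alpha_0=\alpha_0(p,k,\ell,\varepsilon)>0$ such that, for the target (14) with $0<\alpha\le\alpha_0$,*

$$
T_{\rm BPS}\asymp\ell\sqrt p,\qquad T_{\rm swap}\asymp\ell\sqrt{p/k}.
$$

*The swap attains this order with $\gamma=\ell^{-1}\sqrt{p/k}$. In particular, taking $k=\lfloor p/2\rfloor$ proves the first inequality of (1).*

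*Proof.* For bounded $p$, the claims follow from Lemma 2 and the proof of Theorem 5, which applies whenever $M\asymp\sqrt p$. That proof also gives the upper bound for the BPS, and for the swap when $k\le2$. We may therefore assume that $p$ is large.

*Lower bounds.* The functions (12) are conserved by the respective limiting processes. Indeed, a swap at a face leaves $q_z$ unchanged, and a reflection at a face leaves $(v_0,v_z)$ unchanged. Apply Lemma 2 to the approximations $J_\alpha$ from Lemma 7. Since $J$ does not depend on $y$, we recover (13) for small $\alpha$.

For the BPS, $Y\sim\operatorname{Beta}(\frac{d-1}2,1)$ as before. For the swap, $Y=s^2B$ with $B\sim\operatorname{Beta}(\frac{d-1}2,\frac{k+2}2)$, so $\mathbb EY\ge c$ and $\operatorname{sd}(Y)\le C\sqrt k/p$. Both lower bounds follow.

*Upper bound for the swap.* Let $k\ge3$ and $M=\sqrt{p/k}$, so that $\gamma=M/\ell\le1$. We verify (8), assuming as we may that $M\eta\le1$. Divide $(\omega^2,\infty)$ into

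$$
I_1=(\omega^2,p],\qquad I_2=(\max\{\omega^2,p\},\infty).
$$

For $u\in H^1(\pi)$, integration by parts against the vector fields $\nabla U_0$ and $z/|z|^2$ gives

$$
\big\||\nabla U_0|\,u\big\|^2\le2p\|u\|^2+4\|\nabla u\|^2,\qquad
(d-2)\Big\|\frac u{|z|}\Big\|^2\le\|u\|^2+2\Big\|\frac u{|z|}\Big\|\,\|\nabla u\|. \tag{21}
$$

*Step 1: high frequencies.* If $h_{I_2}\neq0$, let $\phi$ be as in Lemma 4 for $I_2$, so that $\|\nabla\phi\|^2\le1/p$. By (3) and (21) with $u=|\nabla\phi|$, we have $\|\nabla U_0\cdot\nabla\phi\|^2\le6$. Direct differentiation gives $(\partial_iW)^2\le\alpha\,\partial_i^2W$. Using (3) again,

$$
\|\nabla W\cdot\nabla\phi\|^2\le k\alpha\,\langle\nabla^2W\,\nabla\phi,\nabla\phi\rangle\le1 .
$$

Lemma 4 now yields $\|h_{I_2}\|\le C\eta$. If $h_{I_1}=0$, then $1\le C\eta$ and we are done. Assume from now on that $h_{I_1}\ne0$, which forces $\omega^2<p$.

*Step 2: reduction to a polynomial.* Since $\varepsilon^{-2}>p$, the spectral subspace $\mathcal P$ of $A$ for $[0,p]$ is spanned by finitely many Hermite polynomials in $(x_0/\ell,z)$. It is closed under differentiation and does not depend on $\alpha$. By Step 1, the function $\bar h=h_{[0,p]}\in\mathcal P$ satisfies

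$$
\|f-\bar h\|\le C\eta. \tag{22}
$$

Now let $\phi\in\mathcal P$ be as in Lemma 4 for $I_1$, and put $w=\Delta\phi\in\mathcal P$. Since $\nabla U\cdot\nabla\phi=A\phi+w$, equations (7) and (9) give

$$
\|h_{I_1}\|\le CM\eta+|\langle f,(\psi-1)w\rangle|. \tag{23}
$$

By (3), the definition of $\mathcal P$, and (21),

$$
\|w\|\le\sqrt p,\qquad\|\nabla w\|\le p,\qquad\big\||\nabla U_0|\,w\big\|\le Cp,\qquad\big\|w/|z|\big\|\le C. \tag{24}
$$

Both $w$ and $\bar h$ lie in a fixed bounded subset of the finite-dimensional space $\mathcal P$. Every $o(1)$ below is therefore uniform in $f$ and $\omega$.

*Step 3: moving the normal speed into $b$.* For a function $\Theta(x,v)$, write $\mathcal D\Theta=|v\cdot n|(\Theta-\Theta\circ F)$. Since $F$ preserves $|v\cdot n|\nu$, we have $\Pi\mathcal D\Theta=0$. Choose $\Theta=\beta(a)-\kappa^{-1}(q\cdot n)_-$. As the swap exchanges $a$ and $b$,

$$
\psi-1=\mathcal D\Theta+|v\cdot n|\,\beta(b)+Q_1,\qquad Q_1=\frac r{\sqrt p}\Big(\frac{sa^2}\kappa-a\beta(a)\Big)-1. \tag{25}
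$$

When $p^{-1}\le a\le p^{1/4}/4$, we have $a\beta(a)=a^2-1$, and so

$$
Q_1=\frac r{\sqrt p}\Big(\frac s\kappa-1\Big)a^2+\Big(\frac r{\sqrt p}-1\Big).
$$

Elsewhere $|Q_1|\le C(1+r/\sqrt p)(1+a^2)$. The variable $a$ is independent of $r$, and $\nu(a<1/p)\le C/p$. Lemma 3 thus gives $\Pi Q_1^2\le C/p$. The bounds on $\beta$ also give $\Pi(|v\cdot n|\Theta^2)\le C\ln p$.

Because $F$ is an involution,

$$
\langle f,w\mathcal D\Theta\rangle=\int|v\cdot n|\,(f-f\circ F)\,\overline{w}\,\Theta\,d\mu .
$$

Apply Cauchy–Schwarz and (4), using $|\nabla U|\ge|z|$. With (24) and $\delta=M\eta^2/\ell\le M^2\eta^2/p$, we obtain

$$
|\langle f,w\mathcal D\Theta\rangle|\le C\sqrt{\delta\ln p}\;\big\|w|z|^{-1/2}\big\|\le C\sqrt{\delta\ln p}\;p^{1/4}\le CM\eta. \tag{26}
$$

*Step 4: averaging $b$.* Let $\bar n=\nabla U_0/|\nabla U_0|$ and $G=w\,|q\cdot\bar n|\,\Gamma$. By Lemmas 3 and 8, $G$ is unchanged at the faces, and

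$$
\bar L^\circ G=wV+Q_2,\qquad V=|v\cdot\bar n|\,(R-\beta(b)),
$$

where

$$
Q_2=\Gamma\;v\cdot\nabla_x\big(w|q\cdot\bar n|\big)+(v\cdot\nabla U_0)_+(G\circ F-G)
$$

and $F$ here is the swap with normal $\bar n$. We have $|q|\le\sqrt p$ and $|\Gamma|\le C\varepsilon p^2$, and the derivative of $\bar n$ has operator norm at most $1/|z|$. By (24), it follows that $G\in\operatorname{Dom}\bar L^\circ$ and

$$
\|Q_2\|+\sqrt p\,\|G\|\le C\varepsilon p^{7/2}\le Cp^{-1/2}.
$$

Let $G_\alpha$ be given by Lemma 7. By (10), $|\langle f,L^\circ G_\alpha\rangle|\le(\delta+|\omega|+\gamma)\|G_\alpha\|\le C\sqrt p\,\|G_\alpha\|$. Hence

$$
|\langle f,wV\rangle|\le Cp^{-1/2}+o(1). \tag{27}
$$

*Step 5: the remainder.* Rewrite (25) as $\psi-1=\mathcal D\Theta-V+Q$, where

$$
Q=Q_1+|v\cdot\bar n|\,R+\big(|v\cdot n|-|v\cdot\bar n|\big)\beta(b).
$$

As $\alpha\to0$, we have $n\to\bar n$ almost everywhere. The bound on $Q_1$, the first part of (15), and dominated convergence give

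$$
\|wQ\|\le C\|w\|/\sqrt k+o(1)\le CM+o(1).
$$

Both $\psi-1$ and $\mathcal D\Theta$ have zero velocity average, so $\langle\bar h,wQ\rangle=\langle\bar h,wV\rangle$. The functions $\bar h$, $w$ and $\bar n$ depend only on $(x_0,z)$. By the second part of (15), this inner product vanishes under $\bar\mu$, and so it is $o(1)$ under $\mu$. Together with (22), this gives

$$
|\langle f,wQ\rangle|\le CM\eta+o(1). \tag{28}
$$

Substituting (26)–(28) into (23), we conclude that

$$
1=\|f\|\le3\eta+\|h_{I_1}\|+\|h_{I_2}\|\le CM\eta+Cp^{-1/2}+o(1).
$$

For large $p$ and small $\alpha$, the last two terms sum to at most $1/2$. Thus $M\eta\ge c$, and (8) gives $T_{\rm swap}\le C\ell\sqrt{p/k}$. ∎

## 6. Discussion

The swap can beat the optimally tuned BPS by a factor of order $\sqrt p$, with no change to the switching rate. On $\mathcal C_p$, no transition function can do better by more than a constant. When $k=\lfloor p/2\rfloor$, the swap relaxes in time of order $1/\sqrt m$, which is optimal among all lifts in the sense of [7].

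The two examples refine the explanation proposed in [5], that changes of speed help the particle to leave orbits along the contours. Both samplers conserve an angular momentum, so between refreshments the radius $|z|$ can change only as much as the tangential momentum does. The speed stores a single number, $b$, and on the standard Gaussian this is worth at most a constant factor. With $k$ bounded coordinates, the swap passes kinetic energy through $b$ to all of them. The freedom in the radius then grows by a factor of order $\sqrt k$. In the limit $\alpha\to0$, reflections make no such transfer.

The targets in Theorem 9 are special. Their scales differ by powers of $p$, their gradients are unbounded near the boundary, and neither sampler is preconditioned. We have not estimated $\alpha_0$. However, the constants in the theorem do not depend on $\alpha$, and the mean switching rate is $O(\sqrt p+k/\varepsilon)$ uniformly in $\alpha$. With $\ell=p$ and $\varepsilon=p^{-4}$, both samplers therefore relax in polynomially many switches.

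Two questions remain open. We do not know whether the full $\sqrt p$ speedup occurs for a target with a globally Lipschitz gradient. We also do not know whether the swap is ever much slower than the BPS on a log-concave target. Lemma 2 and Theorem 5 limit any such loss to order $\sqrt p$.
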